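# A Direct Construction of the Mean Field Equilibrium for Scheduling in Cellular Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the mean field game of Manjrekar, Ramaswamy, Reddyvari and Shakkottai, in which queues bid for service in second-price auctions. The queues share an increasing, strictly convex holding cost of polynomial growth. Arrivals are bounded, and arrivals and initial queue lengths have no atoms. We give a short constructive proof of their theorem that a mean field equilibrium (MFE) exists. We obtain the queue length distribution by a monotone iteration that does not involve bids, and then obtain the bids from a series with nonnegative terms. No compactness argument, topological fixed point theorem, or continuity of best responses in the belief is needed. The bids have finite mean under a moment condition on the initial queue lengths, which the original proof also uses.

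## I. Introduction

A cellular base station that wants to serve its users Longest-Queue-First (LQF) depends on them to report their uplink backlogs, and they gain by exaggerating. Manjrekar *et al.* [1], [2] proposed selling each unit of service in a second-price auction. Their main result [1, Theorem 5] is that the resulting game has a mean field equilibrium. Equilibrium bids increase with queue length, so the auction implements LQF.

Their proof starts from a belief about opposing bids, computes the best response and its invariant distribution, and obtains a new bid distribution. Schauder's theorem is then applied to this map. This requires a contraction argument in a weighted norm, perturbation bounds for value functions, weak continuity of invariant distributions, and equicontinuity and tightness of the resulting bid distributions.

If the outcome is going to be LQF, can we start from LQF instead? When all agents use the same strictly increasing bid function, the longest queue wins, whatever that function is. The queue length distribution can therefore be found without knowing the bids. Once it is known, so is the probability of winning at each queue length, and the optimality equation becomes linear. It remains to see that its solution does give strictly increasing bids.

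### Mean Field Games

Existence of an MFE is commonly proved through a topological fixed point theorem, as in the work of Iyer *et al.* [3] on repeated auctions. Light and Weintraub [4] give a general theorem of this kind for compact state spaces and bounded payoffs. Adlakha and Johari [5] use lattice methods for games with strategic complementarities. Here states, bids and costs are unbounded, and we use no monotonicity of the best response in the belief.

Our ingredients have precedents. Treating the population separately from the bids, when bids are increasing, is familiar from steady-state auction markets; see Lauermann *et al.* [6]. Recovering values from an allocation rule by integration is the envelope method of Myerson [7], and the optimality of bidding one's value is due to Vickrey [8]. Alanyali and Dashouk [9, Lemma 3.2] showed, in a continuous-time model without bidding, that the mean field dynamics of serving the longest of several sampled queues preserve order.

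From [1] we take the form of the optimal bid, the connection with LQF, and the comparison with a queue that is never served. The class $\mathcal K$ in Section III is a differentiated form of the monotonicity property in [1, Lemma 4]. Our contribution is to combine these ideas so that the fixed point problem over beliefs disappears. The proof invokes no result from these papers.

### Overview of Paper

Section II describes the model and gives a sufficient condition for optimality. Section III constructs the bids for a given distribution of opposing queues. We state the existence theorem in Section IV and prove it in Section V. Section VI discusses the scope of the method.

## II. Mean Field Game Model

We use the model of [1]. Fix an integer $M\ge2$ and $\beta\in(0,1)$. Write $\mathbb R^+=[0,\infty)$ and $z^+=\max(z,0)$. We identify a distribution with its cumulative distribution function (c.d.f.) on $\mathbb R$.

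*Auction System:* At each time, an agent with queue length $q\ge0$ incurs a holding cost $C(q)$ and places a bid $x\ge0$. It believes that its $M-1$ opponents bid independently according to a continuous c.d.f. $\rho$, afresh at each time. Let $\bar X$ be the highest opposing bid. The agent's probability of winning and expected payment are
$$p_\rho(x)=\rho(x)^{M-1},\qquad r_\rho(x)=\mathbb E\big[\bar X\,\mathbf 1\{\bar X\le x\}\big].$$

*Queueing System:* The queue moves to $(q-1)^++A$ after a win and to $q+A$ after a loss, where $A$ is the new arrival. With probability $1-\beta$ the agent then leaves, and is replaced by one with queue length $R$. Arrivals, departures and regeneration values are independent of each other and of the past.

**Assumption 1.** The arrivals lie in $[0,\bar A]$, with $\bar A<\infty$, and have a continuous c.d.f. $\Phi$.

**Assumption 2.** The regeneration values lie in $\mathbb R^+$ and have a continuous c.d.f. $\Psi$.

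**Assumption 3.** The cost $C:\mathbb R^+\to\mathbb R^+$ is continuous, increasing, strictly convex, and $O(q^m)$ for an integer $m\ge1$.

The first two assumptions are weaker than those of [1], which require bounded densities.

### A. Agent's decision problem

The agent minimizes its expected cost until it leaves. Its optimal value is
$$\hat V_\rho(q)=\inf\ \mathbb E\Big[\sum_{t\ge0}\beta^t\big(C(Q_t)+r_\rho(X_t)\big)\ \Big|\ Q_0=q\Big],$$
where $X_t$ is its bid and $Q_t$ evolves without regeneration. The infimum is over all policies, including history-dependent ones. As in [1], put
$$\hat\theta_\rho(q)=\beta\,\mathbb E\big[\hat V_\rho(q+A)-\hat V_\rho((q-1)^++A)\big].$$

More generally, to a nondecreasing $V:\mathbb R^+\to\mathbb R^+$ we associate a continuation cost and a value of winning,
$$W(q)=\beta\,\mathbb E V(q+A),\qquad \theta(q)=W(q)-W((q-1)^+).\tag{1}$$
The following lemma is the standard verification argument.

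**Lemma 1.** *Let $V:\mathbb R^+\to\mathbb R^+$ be nondecreasing and of polynomial growth, and suppose that*
$$V(q)=C(q)+W(q)-\mathbb E\big[(\theta(q)-\bar X)^+\big],\qquad q\ge0.\tag{2}$$
*Then $V=\hat V_\rho$, and $\theta=\hat\theta_\rho$ is an optimal policy.*

*Proof.* If the agent bids $x$ in state $q$, its current cost plus the discounted expectation of $V$ at the next state is
$$C(q)+W(q)-\mathbb E\big[(\theta(q)-\bar X)\mathbf 1\{\bar X\le x\}\big].$$
By (2), this is at least $V(q)$, with equality at $x=\theta(q)$. Iterating, every policy satisfies
$$V(q)\le \mathbb E\sum_{t<n}\beta^t\big(C(Q_t)+r_\rho(X_t)\big)+\beta^n\,\mathbb EV(Q_n),$$
with equality for the policy $\theta$. The last term lies between $0$ and $\beta^nV(q+n\bar A)$, which tends to $0$. ∎

### B. Invariant distribution

Suppose that a queue of length $q$ is served with probability $p(q)$. With regeneration included, its transition kernel is
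$$\begin{aligned}P(q,B)={}&\beta p(q)\,\mathbb P\big((q-1)^++A\in B\big)\\&+\beta(1-p(q))\,\mathbb P(q+A\in B)+(1-\beta)\Psi(B).\end{aligned}\tag{3}$$
The last term does not depend on $q$, so $P$ contracts total variation distance by the factor $\beta$. Hence it has at most one invariant distribution. When $p=p_\rho\circ\theta$, we denote that distribution by $\Pi_{\rho,\theta}$.

### C. Mean field equilibrium

**Definition 1.** A continuous bid c.d.f. $\rho$ and a stationary policy $\theta$ form an MFE if

1. $\theta$ is optimal under the belief $\rho$; and
2. $\rho(x)=\Pi_{\rho,\theta}\big(\theta^{-1}([0,x])\big)$ for all $x\ge0$.

## III. Construction of the Bid Function

If the opponents use an increasing bid function $\theta$, then $\bar X=\theta(Y)$, where $Y$ is the longest opposing queue. We solve (2) with this substitution, for an arbitrary distribution of $Y$.

**Lemma 2.** *Let $Y\ge0$ be a random variable. There is a nondecreasing $V:\mathbb R^+\to\mathbb R^+$ of polynomial growth such that, with $W$ and $\theta$ as in (1),*
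$$V(q)=C(q)+W(q)-\mathbb E\big[(\theta(q)-\theta(Y))^+\big],\qquad q\ge0.\tag{4}$$
*Moreover, $\theta$ is continuous and strictly increasing, and $\theta(q)\le L(1+q)^{m-1}$ for a constant $L$.*

*Proof.* We construct the derivatives $u$ of $W$ and $v$ of $V$, and then integrate.

Let $p$ be the c.d.f. of $Y$. Let $c$ be the right derivative of $C$, extended by zero to $q<0$. On $\mathbb R^+$ it is nonnegative and strictly increasing, and convexity gives $c(q)\le C(2q)/q=O(q^{m-1})$. Define linear operators for service and arrivals by
$$Sf(q)=(1-p(q))f(q)+p(q)f(q-1),\qquad Kf(q)=\beta\,\mathbf 1\{q\ge0\}\,\mathbb Ef(q+A).$$
Let $\mathcal K$ be the class of locally bounded Borel functions $f:\mathbb R\to\mathbb R^+$ that vanish on $(-\infty,0)$ and satisfy
$$f(q-1)\le f(q)\quad\text{for all }q.$$

Both operators preserve $\mathcal K$. Indeed, $Sf(q)$ is an average of $f(q-1)$ and $f(q)$, so
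$$Sf(q-1)\le f(q-1)\le Sf(q)\le f(q).\tag{5}$$
The inequality $Kf(q-1)\le Kf(q)$ follows by taking expectations when $q\ge1$, and its left side is zero when $q<1$.

Since $c\in\mathcal K$, every term of the series
$$u=\sum_{n\ge0}(KS)^nKc\tag{6}$$
lies in $\mathcal K$. By induction, using $Sf\le f$ from (5), the $n$th term is at most $\beta^{n+1}c(q+(n+1)\bar A)$. The series therefore converges, and $u(q)\le L(1+q)^{m-1}$ on $\mathbb R^+$ for some $L$. Its first term is strictly increasing on $\mathbb R^+$, so
$$\delta(q):=u(q)-u(q-1)\ \ge\ Kc(q)-Kc(q-1)\ >\ 0,\qquad q>0.\tag{7}$$

Now put
$$v=c+Su=c+u-p\,\delta.\tag{8}$$
Then $0\le v\le c+u$, and (6) gives $Kv=u$ by monotone convergence. Define
$$V(q)=V_0+\int_0^qv(s)\,ds,\qquad V_0=\frac{C(0)+\beta\,\mathbb E\int_0^Av(s)\,ds}{1-\beta}.$$
This function is nonnegative, nondecreasing and $O(q^m)$. The constant is chosen so that $V(0)=C(0)+W(0)$.

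By Fubini's theorem, $W(q)-W(0)=\int_0^qKv=\int_0^qu$. Hence
$$\theta(q)=\int_{(q-1)^+}^qu(s)\,ds=\int_0^q\delta(s)\,ds.\tag{9}$$
Thus $\theta$ is continuous, obeys the stated bound, and is strictly increasing by (7). It also follows that
$$\int_0^qp(s)\delta(s)\,ds=\mathbb E\int_0^q\mathbf 1\{Y\le s\}\,\delta(s)\,ds=\mathbb E\big[(\theta(q)-\theta(Y))^+\big].$$
Integrating (8) over $[0,q]$ now gives (4). ∎

## IV. Existence of MFE

We can now state the main result, which contains [1, Theorem 5].

**Theorem 3.** *Under Assumptions 1–3, there is an MFE $(\rho,\hat\theta_\rho)$. In particular,*
$$\rho(x)=\Pi_{\rho,\hat\theta_\rho}\big(\hat\theta_\rho^{-1}([0,x])\big),\qquad x\ge0.$$
*The bid function $\hat\theta_\rho$ is continuous and strictly increasing, so each auction serves the longest queue. If $\mathbb E[R^{m-1}]<\infty$, then $\rho$ has finite mean.*

The last sentence places $\rho$ in the class $\mathcal P$ of [1], which consists of the continuous c.d.f.s with mean below a sufficiently large constant. The moment condition is no additional restriction. Although [1] does not list it among its numbered assumptions, the proof of [1, Lemma 11] takes the moments of $\Psi$ to be finite. We show in Section VI that the condition cannot be dropped from that sentence.

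## V. MFE Existence: Proof

### A. The queue length distribution under LQF

**Lemma 4.** *There is a continuous c.d.f. $F$, with $F(0)=0$, that is invariant for the kernel (3) with $p=F^{M-1}$.*

*Proof.* The function
$$h(a,b)=a+\frac{b^M-a^M}{M}$$
is nondecreasing in each variable on $[0,1]^2$, and $h(a,a)=a$. Let $\mathcal D$ be the set of nondecreasing functions $F:\mathbb R\to[0,1]$ that vanish on $(-\infty,0)$. For $F\in\mathcal D$, define
$$\begin{aligned}G_F(y)&=\mathbf 1\{y\ge0\}\,h\big(F(y),F(y+1)\big),\\ \Gamma F(y)&=(1-\beta)\Psi(y)+\beta\,\mathbb E\,G_F(y-A).\end{aligned}$$
The properties of $h$ show that $G_F\in\mathcal D$, that $G_F\ge F$, and that $\Gamma:\mathcal D\to\mathcal D$ preserves pointwise order. The iterates of $\Gamma$ starting from the zero function therefore increase to some $F\in\mathcal D$. By bounded convergence, $F=\Gamma F$.

The monotone function $G_F$ has at most countably many discontinuities, and $A$ has no atoms. So $F=\Gamma F$ is continuous on $\mathbb R$, again by bounded convergence. In particular, $F(0)=0$.

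Since $G_F\ge F$, we have $F(y)\ge(1-\beta)\Psi(y)+\beta F(y-\bar A)$. Iterating gives
$$F(y)\ge\sum_{n\ge0}(1-\beta)\beta^n\,\Psi(y-n\bar A)=\mathbb P(R+J\bar A\le y),\tag{10}$$
where $J$ is independent of $R$ and $\mathbb P(J=n)=(1-\beta)\beta^n$. Thus $F(\infty)=1$, and $F$ is a c.d.f.

Finally, let a queue of length $Q\sim F$ be served with probability $F(Q)^{M-1}$. For $y\ge0$, its length after the service stage is at most $y$ exactly when $Q\le y$, or when $y<Q\le y+1$ and it is served. Since $F$ is continuous, this event has probability
$$F(y)+\int_y^{y+1}F^{M-1}\,dF=G_F(y).$$
After arrivals and regeneration, the c.d.f. is therefore $\Gamma F=F$. ∎

### B. Optimality and consistency

*Proof of Theorem 3.* Take $F$ from Lemma 4. Let $Q\sim F$, and let $Y$ be the maximum of $M-1$ independent copies of $Q$. Take $V$ and $\theta$ from Lemma 2, and define $\rho$ to be the c.d.f. of $\theta(Q)$. Since $Q$ has no atoms and $\theta$ is strictly increasing, $\rho$ is continuous and $\rho(\theta(q))=F(q)$.

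*Step 1: Optimality.* Under the belief $\rho$, the highest opposing bid has the distribution of $\theta(Y)$. So (4) is (2), and Lemma 1 shows that $\theta=\hat\theta_\rho$ is optimal.

*Step 2: Consistency.* We have $p_\rho\circ\theta=F^{M-1}$, so $\Pi_{\rho,\theta}=F$ by Lemma 4. The second condition of Definition 1 is then the definition of $\rho$.

*Step 3: Finite mean.* By Lemma 2 and (10),
$$\mathbb E\,\theta(Q)\le L\,\mathbb E\big[(1+R+J\bar A)^{m-1}\big].$$
As $J$ is geometric, this is finite when $\mathbb E[R^{m-1}]<\infty$. ∎

## VI. Discussion and Concluding Remarks

The proof gives a convergent procedure for computing an equilibrium. Iterate $\Gamma$ to obtain $F$, sum (6) with $p=F^{M-1}$, and read off the bids from (9). The first stage does not depend on the holding cost.

A moment condition is unavoidable if bids are to have finite mean. Under any belief $\rho$, an agent starting at $q'<q$ can copy the bids it would have made starting at $q$. It wins the same auctions, pays the same amounts, and never has the longer queue. Hence $\hat V_\rho(q)-\hat V_\rho(q')\ge C(q)-C(q')$. For $C(q)=q^2$, this gives $\hat\theta_\rho(q)\ge\beta(2q-1)$ when $q\ge1$. By (3), an invariant distribution gives each set $B$ mass at least $(1-\beta)\Psi(B)$. So for this cost, every MFE $(\rho,\hat\theta_\rho)$ has infinite mean bid if $\mathbb ER=\infty$.

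The construction also covers two variants mentioned in [1]: an independent random number of opponents with finite support, and $\tilde M$ winners who each pay the highest losing bid. Give the opponents independent uniform labels in $[0,1]$, and let $g(t)$ be the probability that fewer than $\tilde M$ labels exceed $t$. Use $h(a,b)=a+\int_a^bg(t)\,dt$ and $p=g\circ F$ on $\mathbb R^+$, and let $Y$ be the $\tilde M$th longest opposing queue, or zero if there is none. Since $0\le g\le1$, the function $h$ remains nondecreasing in each variable, and the proof is otherwise unchanged.

Like [1, Theorem 5], our theorem concerns agents with a common cost function. The concluding section of [1] also discusses several cost functions. Our construction does not cover that extension, because the ranking of agents of different types depends on their bid functions. We also do not revisit the separate result of [1] on approximating the game with finitely many agents.

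## References

[1] M. Manjrekar, V. Ramaswamy, V. Reddyvari, and S. Shakkottai, "A mean field game approach to scheduling in cellular systems," arXiv:1309.1220.

[2] M. Manjrekar, V. Ramaswamy, and S. Shakkottai, "A mean field game approach to scheduling in cellular systems," in *Proc. IEEE INFOCOM*, 2014, pp. 1554–1562.

[3] K. Iyer, R. Johari, and M. Sundararajan, "Mean field equilibria of dynamic auctions with learning," *Management Science*, vol. 60, no. 12, pp. 2949–2970, 2014.

[4] B. Light and G. Y. Weintraub, "Mean field equilibrium: Uniqueness, existence, and comparative statics," arXiv:1903.02273.

[5] S. Adlakha and R. Johari, "Mean field equilibrium in dynamic games with complementarities," arXiv:1011.5677.

[6] S. Lauermann, W. Merzyn, and G. Virág, "Learning and price discovery in a search market," *Review of Economic Studies*, vol. 85, 2018. Circulated in 2012 as "Learning and price discovery in a search model."

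[7] R. B. Myerson, "Optimal auction design," *Mathematics of Operations Research*, vol. 6, no. 1, pp. 58–73, 1981.

[8] W. Vickrey, "Counterspeculation, auctions, and competitive sealed tenders," *Journal of Finance*, vol. 16, no. 1, pp. 8–37, 1961.

[9] M. Alanyali and M. Dashouk, "Occupancy distributions of homogeneous queueing systems under opportunistic scheduling," *IEEE Transactions on Information Theory*, vol. 57, pp. 256–266, 2011. Lemma numbering follows arXiv:0810.0135.
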